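# The Share of Each Agent in Linear Bandits: A Plateau at $1/\sqrt d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash regret guarantees for linear bandits rest on a lottery, derived from the John ellipsoid, that gives every agent a $1/(d+1)$ share of the optimal reward. We ask how fast this share can grow as more agents are served. Consider nonnegative $\nu$-sub-Poisson rewards with optimum $\mu\le\nu/2$, and measure time by $s=1+t\mu/\nu$. All bounds are up to factors polylogarithmic in the dimension and the number of rounds.

We show that the minimax share of the $t$-th agent grows as $s/d$ until $s=\sqrt d$, and then stays at $1/\sqrt d$ at least until $s=d^{3/4}$. For arm sets of size at most $\exp(d^{1/4})$ we determine the entire curve. For larger sets our bounds can differ at later times, by a factor of at most $d^{1/10}$. If the arms are bundles of nonnegative goods from a downward-closed family, on top of a baseline reward, there is no plateau and the minimax share is $\min\{1,s/d,(s/d^2)^{1/3}\}$.

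Our construction also shows that, for sub-Gaussian rewards with nonnegative means and horizons $T\ge d^{2+q/2}$, the minimax $(-q)$-mean regret is $\widetilde\Omega(d^{5/8+q/4}/\sqrt T)$. This improves the known lower bounds polynomially for $3/2<q<5/2$.

## 1 Introduction

In many applications of bandit algorithms, each round serves a different person. In a clinical trial, for instance, the expected reward of round $t$ is what the trial offers its $t$-th patient. Barman et al. [BKMS23] introduced Nash regret, which aggregates these values through their geometric mean. Sawarni, Pal and Barman [SPB23] extended it to linear bandits with sub-Poisson rewards.

A geometric mean vanishes as soon as one agent receives nothing, so the early agents must be protected. Sawarni et al. do this with a lottery whose mean is the center of the John ellipsoid of the arms. It yields a $1/(d+1)$ fraction of the optimum without any data. Later work [SPC26] uses the same device.

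The first agent cannot be promised more than about $1/d$. At the other end, regret bounds promise a constant fraction only after roughly $d\min\{d,\log|\mathcal X|\}$ informative observations, where $\mathcal X$ is the arm set. This leaves a question about everyone in between:

> *What fraction of the optimum can be guaranteed, ex ante, to the $t$-th agent?*

With $d$ independent arms, the fraction grows linearly with time. One might expect steady progress in linear bandits too, since every observation is informative about the unknown parameter. We show instead that polynomially more data can be worth essentially nothing to the next agent.

### 1.1 Our Contributions and Techniques

Let $s=1+t\mu/\nu$, where $\mu\le\nu/2$ is the optimum. Let $H\ge\log d$ be an upper bound on $\log|\mathcal X|$, possibly infinite. Define

$$\Phi_a(s)=\min\Big\{1,\ \frac sd,\ \max\Big\{\frac1{\sqrt d},\ \frac s{dH},\ \Big(\frac s{d^2}\Big)^{a}\Big\}\Big\}.$$

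Up to logarithmic factors, our algorithm LinShare gives every agent a share of at least $\Phi_{1/2}(s)$, without knowing $\mu$ or the horizon (Theorem 1). No algorithm can guarantee more than $\Phi_{2/5}(s)$ on all such arm sets (Theorem 2).

The two bounds coincide when $s\le d^{3/4}$ and when $s\ge H^{5/3}d^{1/3}$. In particular, for $H\le d^{1/4}$ they give the whole minimax curve:

| Time | $s\le\sqrt d$ | $\sqrt d\le s\le H\sqrt d$ | $H\sqrt d\le s\le Hd$ | $s\ge Hd$ |
|---|---|---|---|---|
| Share | $s/d$ | $1/\sqrt d$ | $s/(dH)$ | $1$ |

For unrestricted arm sets, the plateau starts at $s=\sqrt d$ and ends between $d^{3/4}$ and $d$. We do not close this gap.

The plateau disappears under free disposal. For bundles from a downward-closed family, the share follows a tight cube-root law after $s=\sqrt d$ (Theorem 4).

The plateau also affects aggregate welfare. For $\sigma$-sub-Gaussian rewards with nonnegative means, the best lower bounds we know on $(-q)$-mean regret are $\sigma d/\sqrt T$, from average regret [DHK08], and $\sigma d^{q/2}/\sqrt T$, from independent arms [SDC26]. Theorem 3 shows that their maximum is not the minimax rate. At $q=2$ it raises the lower bound from $d$ to $d^{9/8}$.

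The main technical step is the lower bound. A standard way to hide a good arm is to use $e^H$ random, nearly orthogonal vectors [DKWY20, LSW20]. Their inner products reach $-\sqrt{H/d}$, so making the rewards nonnegative gives away a share of $\sqrt{H/d}$. We use sparse random sets, which need no such shift. The difficulty is that a learner can now search adaptively for individual elements of the hidden set. We show that it can examine only a few coordinates, and that its posterior stays nearly flat on large cells of the remaining ones.

### 1.2 Other Related Work

Sarkar, Pandey and Ray Chowdhury [SPC26] obtain Nash regret $\widetilde O(\sigma d/\sqrt T)$ and $(-q)$-mean regret $\widetilde O(\sigma d^{1+q/2}/\sqrt T)$ for sub-Gaussian linear bandits. Sarkar, Dutta and Ray Chowdhury [SDC26] determine the $(-q)$-mean regret for independent arms by tracking how fast the probability of pulling the best arm can grow. Theirs is the closest precursor of our question. Rajaraman et al. [RHJR24] study learning trajectories during the burn-in of ridge bandits on the unit ball. There the delay comes from a nonlinear link function, whereas here it comes from the arm set.

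Several of our tools are borrowed. Robust mean estimation over an optimal design appears in [CKJ21], and estimating items from halves of a bundle appears in [RM20]. Our covering lemma rests on a theorem of Bizeul and Klartag [BK25]. The passage from a uniform secret to a random code is a form of soft covering [Wyn75], and our product instances follow Assouad's method.

## 2 Problem Formulation and Preliminaries

Let $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be a known compact set of arms. Pulling $x$ yields an independent nonnegative reward with mean $\langle x,\theta^*\rangle$. Write $\mu=\max_x\langle x,\theta^*\rangle>0$ and $u(x)=\langle x,\theta^*\rangle/\mu\in[0,1]$. If $X_t$ is the arm pulled in round $t$, the *share* of agent $t$ is

$$\mathrm{Sh}_t=\mathbb E[u(X_t)].$$

The letters $c,C$ denote positive absolute constants. We write $f\lesssim g$ for $f\le C\log^C(2dt)\,g$. We make no claims about computational efficiency.

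### 2.1 Sub-Poisson Rewards

As in [SPB23], a reward $r$ with mean $a$ is $\nu$-sub-Poisson if $\mathbb Ee^{\xi r}\le\exp(\nu^{-1}a(e^{\nu\xi}-1))$ for all real $\xi$. Our algorithms assume that $\nu$ is known and $\mu\le\nu$. This covers all rewards in $[0,\nu]$.

In the proofs we rescale so that $\nu=1$. Then $\mathbb Er^2\le a+a^2$. By the Chernoff method, the average $\bar r$ of $w$ pulls satisfies

$$\mathbb P\{|\bar r-a|\ge A/4\}\le2e^{-wA/40}\qquad\text{for all }A\ge a.\tag{1}$$

### 2.2 Optimal Design

We work in the span of $\mathcal X$.

**Lemma 1** (Kiefer–Wolfowitz [KW60]). *There is a finitely supported distribution $\lambda$ on $\mathcal X$ such that $V=\mathbb E_\lambda[XX^T]$ is invertible and $x^TV^{-1}x\le d$ for all $x\in\mathcal X$.*

Applying Cauchy–Schwarz to an optimal arm gives

$$\mathbb E_\lambda[u]\ge\mathbb E_\lambda[u^2]\ge1/d.\tag{2}$$

### 2.3 Approximate Symmetry of Convex Bodies

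Bizeul and Klartag [BK25, Theorem 1.3] prove that any two isotropic convex bodies $K_1,K_2\subset\mathbb R^n$, $n\ge2$, satisfy $\mathrm{Vol}(C\log^2(n)K_1\cap K_2)\ge0.99\,\mathrm{Vol}(K_2)$. Taking $K_1=-K_2$ and using affine invariance gives the following lemma, which is trivial in dimension one.

**Lemma 2.** *Let $\Gamma=C\log^2(2d)$. If $P$ is a convex body of dimension at most $d$ with centroid $\theta_0$, then $P\cap(\theta_0-\Gamma(P-\theta_0))$ has at least $99\%$ of the volume of $P$.*

## 3 Our Algorithm LinShare and Its Guarantee

We first design procedures that make at most $n$ pulls, where $n$ is a power of two, and return one arm. The *value* of a procedure is the expectation of $u$ at that arm. When analyzing a procedure we take $t=n$, so that $s=1+n\mu$, and we write $\ell=\log(2dn)$.

### 3.1 Part I: Scanning a Distribution

The procedure $\mathrm{Scan}(\pi)$ picks a uniformly random power of two $w\in[1,n]$. It draws $n/w$ arms independently from $\pi$, pulls each of them $w$ times, and returns the empirically best one.

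**Lemma 3.** *For every $\varepsilon\in[1/(2d),1]$, the value of $\mathrm{Scan}(\pi)$ is $\gtrsim\min\{\varepsilon,\ s\,\mathbb E_\pi[u^2\mathbf 1\{u>\varepsilon\}]\}$.*

*Proof.* Split $(\varepsilon,1]$ into dyadic intervals. This gives a level $\eta\in[\varepsilon,1]$ such that $f=\pi\{u>\eta\}$ satisfies $f\eta^2\gtrsim\mathbb E_\pi[u^2\mathbf 1\{u>\varepsilon\}]$. It suffices to find one choice of $w$ with value $\gtrsim\min\{\eta,sf\eta^2\}$. Put $w_0=C\ell/(\mu\eta)$.

If $n<w_0$, then $s\eta\lesssim1$. The choice $w=n$ returns a sample from $\pi$, whose value is at least $f\eta\gtrsim sf\eta^2$.

Otherwise take $w\in[w_0,2w_0)$. By (1), given the sampled arms, with probability at least $1/2$ every empirical mean is within $\mu\max\{u,\eta\}/4$ of its expectation. On this event, if some sampled arm has $u>\eta$, the returned arm has $u\ge\eta/2$. Such an arm is sampled with probability at least $\frac12\min\{1,fn/w\}$, and $n/w\gtrsim s\eta$. ∎

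### 3.2 Part II: Selecting from a Candidate Set

Let $\mathcal N\subseteq\mathcal X$ be finite, and let $J$ be the least odd integer that is at least $8\log(2|\mathcal N|)$. The procedure $\mathrm{Select}(\mathcal N)$ makes $J$ batches of $\lfloor n/J\rfloor$ pulls, drawn independently from $\lambda$. In each batch it computes the average $\widehat\theta$ of $V^{-1}Xr$. It returns the $x\in\mathcal N$ that maximizes the median of $\langle x,\widehat\theta\rangle$ over the batches. If $n<J$, it returns any arm.

**Lemma 4.** *Let $\varepsilon\in[1/d,1]$. Suppose that $\mathcal N$ contains an arm with $u\ge1/2$ and that $s\ge C\varepsilon d\log(2|\mathcal N|)$. Then $\mathrm{Scan}(\lambda)$ or $\mathrm{Select}(\mathcal N)$ has value $\gtrsim\varepsilon$.*

*Proof.* If $\mathbb E_\lambda[u^2\mathbf 1\{u>\varepsilon\}]\ge c/d$, apply Lemma 3. Assume the opposite.

For $x\in\mathcal N$, the variable $Y=x^TV^{-1}Xr/\mu$ has mean $u(x)$. Since $\mathbb E_\lambda(x^TV^{-1}X)^2\le d$, we have

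$$\mathbb E\big[|Y|\mathbf 1\{u(X)>\varepsilon\}\big]\le\sqrt c,\qquad\mathbb E\big[Y^2\mathbf 1\{u(X)\le\varepsilon\}\big]\le2d\varepsilon/\mu.$$

Apply Markov's inequality to the first part and Chebyshev's to the second. A batch average errs by more than $1/8$ with probability at most $32\sqrt c+512d\varepsilon/(\mu\lfloor n/J\rfloor)$. This is at most $1/4$ for suitable $c$ and $C$.

Hence all medians are accurate to $1/8$ with probability at least $1-|\mathcal N|e^{-J/8}\ge1/2$. In that case the returned arm has $u\ge1/4$. ∎

For very large arm sets, nonnegativity supplies a smaller candidate set. The next lemma is proved in Appendix A.

**Lemma 5.** *There is a distribution $\pi_0$ on $\mathcal X$ and, for each $\varepsilon\in[1/d,1/(4+4\Gamma)]$, a set $\mathcal N_\varepsilon\subseteq\mathcal X$ with $\log(2|\mathcal N_\varepsilon|)\le C\Gamma\varepsilon d$, with the following property. If $\mathbb E_{\pi_0}[u]\le\varepsilon$, then $\mathcal N_\varepsilon$ contains an arm with $u\ge1/2$. Neither $\pi_0$ nor $\mathcal N_\varepsilon$ depends on $\theta^*$.*

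### 3.3 Main Result

> **Algorithm 1: LinShare**
>
> 1. In round 1, pull an arm drawn from $\lambda$ and make it the *incumbent*.
> 2. For $i=1,2,\dots$, split rounds $2^i,\dots,2^{i+1}-1$ into two halves of length $n=2^{i-1}$, and choose one half by a fair coin.
>    - Throughout the chosen half, pull the incumbent.
>    - In the other half, run a uniformly random procedure from this list: $\mathrm{Scan}(\lambda)$; a draw from $\pi_0$; $\mathrm{Select}(\mathcal X)$, if $\mathcal X$ is finite; and $\mathrm{Select}(\mathcal N_\varepsilon)$, for each power of two $\varepsilon$ allowed in Lemma 5. Fill unused rounds arbitrarily.
>    - After both halves, the returned arm becomes the incumbent.

**Theorem 1.** *For every compact arm set with $\log|\mathcal X|\le H$ and every instance with nonnegative $\nu$-sub-Poisson rewards and $\mu\le\nu$, LinShare satisfies*

$$\mathrm{Sh}_t\gtrsim\Phi_{1/2}(1+t\mu/\nu)\qquad\text{for all }t\ge1.$$

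*Proof.* For $t\le3$, use (2). For larger $t$, with probability $1/2$ agent $t$ receives an incumbent computed with budget $n\in(t/8,t]$. The list has $O(\log d)$ entries. So it suffices to attain each of the following three values with some entry.

*The value $\min\{d^{-1/2},s/d\}$.* For $\varepsilon=1/(2\sqrt d)$, inequality (2) gives $\mathbb E_\lambda[u^2\mathbf 1\{u>\varepsilon\}]\ge3/(4d)$. Apply Lemma 3. In particular, a value $\gtrsim1/d$ is always available, so we may assume $\varepsilon\ge1/d$ below.

*The value $\min\{1,s/(dH)\}$.* Apply Lemma 4 with $\mathcal N=\mathcal X$ and $\varepsilon=\min\{1,cs/(dH)\}$.

*The value $\min\{1,\sqrt s/d\}$.* Let $\varepsilon$ be the largest power of two below $c\min\{1,\sqrt s/d\}/\Gamma$. Either $\pi_0$ has value greater than $\varepsilon$, or Lemma 5 shows that Lemma 4 applies to $\mathcal N_\varepsilon$. ∎

## 4 Lower Bounds and the Plateau

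We begin with an elementary instance. Take $m$ groups of $\lfloor d/m\rfloor$ items, and let each arm contain at most one item per group. One uniformly random item in each group is special. Rewards are Bernoulli. The mean is $\varepsilon\mu$, plus $b=(1-\varepsilon)\mu/m$ for each special item in the arm.

**Lemma 6.** *For $\mu\le1/2$ and $\varepsilon\in[0,1)$, every algorithm on this instance has average share*

$$\mathrm{Sh}_t\le\varepsilon+\frac{2m}d\Big(2+\frac{4tb^2}{\varepsilon\mu+b}\Big).$$

*In particular, $m=1$ and $\varepsilon=0$ give $\mathrm{Sh}_t\le8s/d$, already for the $d$ singleton arms.*

*Proof.* Fix a group and condition on the special items of the other groups. Let $\mathbb P_j$ be the law of the interaction when $j$ is special, and let $\mathbb P_0$ be the law when this group has no special item.

A pull containing $j$ adds at most $2b^2/(\varepsilon\mu+b)$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$, and other pulls add nothing. The Hellinger bound gives $\mathbb P_j(E)\le2\mathbb P_0(E)+2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ for every event $E$. Take $E=\{j\in X_t\}$ and average over the at least $d/(2m)$ choices of $j$. ∎

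### 4.1 A Probing Game

Let $m=\lfloor\sqrt D\rfloor$. A *word* $y\in[D]^m$ places $m$ labeled *tokens* on $D$ *positions*. We identify a queried word $x$ with its set of positions. The overlap $O(x,y)$ is the number of tokens of $y$ that lie in $x$, so $O(y,y)=m$. A *code* is a list of $N$ words.

Fix $p_0,b>0$ and a finite set $\mathcal P\subset[p_0,3/4-bm]$. There is a secret word $y$. In each round $v\le t$, the learner picks a codeword $x_v$ and an offset $p_v\in\mathcal P$. It observes a Bernoulli variable with mean $p_v+b\,O(x_v,y)$.

Put $\delta=b^2/p_0$. Let $L\ge\max\{10,\log(Dt|\mathcal P|)\}$ be an integer, and let $B\ge1$. For a sufficiently large absolute constant $C_0$, assume

$$t\delta\le B,\qquad b\le\frac{p_0}{C_0L^3},\qquad D\ge(C_0BL^7)^4.\tag{3}$$

Set

$$K=20L,\qquad N=\lceil\exp(32K^2B+7L)\rceil,\qquad\varphi(r)=2r^2+2r\log N.$$

Then $\log N\le13000BL^2$. Call a code *spread* if, for every $r$, any $r$ of its words together cover at least $rm-\varphi(r)$ positions. In a spread code, at most $\varphi(r)$ positions belong to two or more of any given $r$ codewords.

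Let $\tau$ be the first round with $O(x_\tau,y)\ge K$. Let $\Lambda_v(y)$ be the likelihood of the first $v$ observations under $y$, divided by their likelihood when the means are $p_1,\dots,p_v$.

We need one inequality. If $p,p'\in[p_0,3/4]$, $\beta\ge1$ and $6\beta|p-p'|\le p_0$, then

$$\mathbb E_{\mathrm{Ber}(p)}\Big[\Big(\frac{d\,\mathrm{Ber}(p)}{d\,\mathrm{Ber}(p')}\Big)^\beta\Big]\le\exp\big(16\beta^2(p-p')^2/p_0\big).\tag{4}$$

To see this, write the ratio as $1+\zeta$. Under $\mathrm{Ber}(p')$ we have $\mathbb E\zeta=0$, $\mathbb E\zeta^2\le4(p-p')^2/p_0$ and $(\beta+1)|\zeta|\le1$. The left side of (4) equals $\mathbb E(1+\zeta)^{\beta+1}\le\mathbb Ee^{(\beta+1)\zeta}\le1+(\beta+1)^2\mathbb E\zeta^2$.

### 4.2 Part I: A Uniformly Random Secret

**Lemma 7.** *Assume (3). If the code is spread and $y$ is uniform on $[D]^m$, then every deterministic learner has $\mathbb P\{\tau\le t\}\le2/D$.*

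*Proof.* Put $\beta=4KL$ and $n_0=\lfloor1/(64\beta^2K^2\delta)\rfloor$. Since $\delta\le(b/p_0)^2$, assumption (3) gives $n_0\ge1$ and $6\beta Kb\le p_0$. It also gives $R:=1+t/n_0=O(BL^6)$.

**Step 1: few positions are examined.** At time $v$, give each codeword $x$ the weight

$$\omega_v(x)=\min\{1,\ (\text{number of pulls of }x\text{ in rounds }1,\dots,v)/n_0\}.$$

The weights sum to at most $R-1$. Call $x$ *heavy* if $\omega_v(x)=1$, and let $U_v$ be the union of the heavy codewords. Define the set of *examined* positions

$$Z_v=\Big\{j:\sum_{x\ni j}\omega_v(x)\ge2\Big\}.$$

To bound its size, select each codeword independently with probability $\omega_v(x)$. By the Chernoff bound, each position of $Z_v$ is covered at least twice with probability at least $1-e^{-1/4}>1/5$. If $r$ codewords are selected, at most $\varphi(r)$ positions are covered twice, and $\mathbb E\varphi(r)\le\varphi(R)$. Hence

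$$|Z_v|\le z:=5\varphi(R)=O(B^2L^{12}).$$

By (3), we have $10Kz\le m$.

**Step 2: an enlarged history.** Let $\mathcal H_v$ record the following:

- the first $v$ observations;
- the labels and positions of the tokens in $Z_v$;
- for each heavy codeword, the labels of the tokens that it contains.

These histories form a filtration. They are used only in the analysis.

Call a token outside $Z_v$ *hidden*. It lies in at most one heavy codeword. Its *cell* is $x\setminus Z_v$ if it lies in the heavy codeword $x$, and $[D]\setminus(U_v\cup Z_v)$ otherwise. Distinct cells are disjoint. A cell of the first kind has at least $m-\varphi(1)-z\ge m/2$ positions. The remaining cell has at least $D-Rm-z\ge D/2$ positions.

The words compatible with $\mathcal H_v$ are exactly those obtained by placing each hidden token anywhere in its cell. On these words, the posterior is proportional to $\Lambda_v$.

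**Step 3: moving a few hidden tokens changes the likelihood little.** Suppose that $y'$ differs from $y$ in at most $K$ tokens, and put $\Delta_i=O(x_i,y)-O(x_i,y')$.

Suppose also that both words are compatible with $\mathcal H_v$. Then $\Delta_i=0$ whenever $x_i$ is heavy at time $v$. Each of the at most $2K$ positions involved lies outside $Z_v$, so it belongs to fewer than $2n_0$ pulls of the other codewords. Since $|\Delta_i|\le K$, we get

$$\sum_{i\le v}\Delta_i^2\le4K^2n_0.\tag{5}$$

Let $G_v$ be the event that $\Lambda_v(y)\le2\Lambda_v(y')$ for every $y'$ that differs from the secret $y$ in at most $K$ tokens and satisfies (5). Let $G=\bigcap_{v\le t}G_v$.

For fixed $y$ and $y'$, inequality (4) shows that

$$\big(\Lambda_v(y)/\Lambda_v(y')\big)^\beta\exp\Big(-16\beta^2\delta\sum_{i\le v}\Delta_i^2\Big)$$

is a supermartingale under the secret $y$. If $y'$ witnesses a failure of $G$, this process reaches $2^\beta/e$. Ville's inequality and a union bound give

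$$\mathbb P(G^c)\le e\,(mD)^K2^{-\beta}\le e^{-KL}.$$

By Doob's inequality, except with probability $t2^Ke^{-KL}\le1/D$,

$$\mathbb P(G^c\mid\mathcal H_v)\le2^{-K}/t\qquad\text{for all }v\le t.\tag{6}$$

**Step 4: hidden tokens are hard to hit.** Let $Y$ be a set of positions determined by $\mathcal H_v$. For a hidden token $a$, let $\rho_a$ be the fraction of its cell that lies in $Y$, and put $\rho(Y)=\sum_a\rho_a$. Let $W(Y)$ be the number of hidden tokens in $Y$, capped at $K$.

Fix a set $I$ of at most $K$ hidden tokens. Condition on $\mathcal H_v$ and on the positions of all other tokens. By Step 3, a placement of $I$ for which $G_v$ holds has at most twice the uniform probability. Therefore

$$\mathbb P\{G_v,\ \text{all of }I\text{ lies in }Y\mid\mathcal H_v\}\le2\prod_{a\in I}\rho_a.$$

Summing over $I$ gives $\mathbb P\{G_v,\ W(Y)\ge i\mid\mathcal H_v\}\le2\rho(Y)^i/i!$.

Let $E_v$ be the event that the inequality in (6) holds at time $v$ and that each heavy codeword contains fewer than $K$ tokens. This event is determined by $\mathcal H_v$. Using $2^W=1+\sum_{i\ge1}2^{i-1}\mathbf 1\{W\ge i\}$ and the cell sizes from Step 2, we obtain on $E_v$

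$$\mathbb E[2^{W(Y)}\mid\mathcal H_v]\le e^{2\rho(Y)+1/t},\qquad\rho(Y)\le\frac{2K}m|Y\cap U_v|+\frac{2m}D|Y|.\tag{7}$$

**Step 5: conclusion.** First apply (7) to $Y_v=Z_{v+1}\setminus Z_v$ for $0\le v<t$. This set is determined by $\mathcal H_v$, and $W(Y_v)$ is determined by $\mathcal H_{v+1}$. The sets $Y_v$ are disjoint and have total size at most $z$, so $\sum_v\rho(Y_v)\mathbf 1_{E_v}\le1$. The supermartingale given by (7) then yields

$$\mathbb P\Big\{\sum_vW(Y_v)\mathbf 1_{E_v}\ge K/2\Big\}\le e^32^{-K/2}.$$

Next suppose that $x_{v+1}$ has not been pulled before. There are at most $R-1$ heavy codewords, so $|x_{v+1}\cap U_v|\le\varphi(R)\le z$. On $E_v$ this gives $\rho(x_{v+1})\le3$. Hence the probability that $E_v$ holds, $x_{v+1}$ is new and $W(x_{v+1})\ge K/2$ is at most $e^72^{-K/2}$.

Exclude all these events, and assume (6). If $\tau=v+1\le t$, then $x_{v+1}$ is new and $E_0,\dots,E_v$ hold. So fewer than $K/2$ tokens lie in $Z_v$, and fewer than $K/2$ hidden tokens lie in $x_{v+1}$. This contradicts $O(x_{v+1},y)\ge K$. Therefore

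$$\mathbb P\{\tau\le t\}\le1/D+(t+1)e^72^{-K/2}\le2/D.\qquad∎$$

### 4.3 Part II: A Secret from the Code

For a good arm to exist, the secret must itself be a codeword. We show that this does not help the learner.

**Lemma 8.** *Assume (3). There is a code with $\log N\le C_0BL^2$ such that, when $y$ is a uniformly random codeword, every learner has $\mathbb E\,O(x_v,y)\le21L$ for all $v\le t$.*

*Proof.* Put $A=De^{16K^2B}$. Consider any transcript $h$ of $t$ words, offsets and observations, where the words are arbitrary. Define

$$f_h(y)=\Lambda_{\tau-1}(y)\,\mathbf 1\{\tau\le t,\ \Lambda_{\tau-1}(y)\le A\}\in[0,A].$$

There are at most $(2|\mathcal P|D^m)^t\le\exp(e^{3L})$ transcripts.

Draw the $N$ codewords independently and uniformly. We have $N\ge A^2D^2e^{3L}$. By Hoeffding's inequality and a union bound, with probability at least $3/4$,

$$\mathbb E_{y\sim\text{code}}f_h(y)\le\mathbb E_{y\sim[D]^m}f_h(y)+1/D\qquad\text{for all }h.\tag{8}$$

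Now expose the $rm$ entries of $r$ fixed codewords one at a time. Each entry repeats an earlier position with conditional probability at most $rm/D$. The number $M$ of repeats thus satisfies $\mathbb Ee^M\le e^{2r^2}$, so $\mathbb P\{M>\varphi(r)\}\le N^{-2r}$. The code therefore fails to be spread with probability at most $\sum_{r\ge1}N^{-r}<1/4$. Fix a spread code that satisfies (8).

It suffices to consider a deterministic learner. Let $\mathbb E_0$ refer to the interaction in which the observations have means $p_v$. For fixed $y$, the event $\{\tau=v\}$ is determined by the first $v-1$ observations. Hence

$$\mathbb E_0f_h(y)=\mathbb P_y\{\tau\le t,\ \Lambda_{\tau-1}(y)\le A\}.$$

All overlaps before round $\tau$ are below $K$. So (4) with $\beta=1$ and Markov's inequality give

$$\mathbb P_y\{\tau\le t,\ \Lambda_{\tau-1}(y)>A\}\le e^{16K^2\delta t}/A\le1/D.$$

Take $\mathbb E_0$ in (8) and apply Lemma 7. A secret drawn from the code then has $\mathbb P\{\tau\le t\}\le4/D$. Therefore $\mathbb E\,O(x_v,y)\le K+4m/D\le21L$. ∎

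### 4.4 Main Results

**Theorem 2.** *Let $d\ge2$, $t\ge1$, $H\ge\log d$ and $0<\mu\le\nu/2$. There is an arm set $\mathcal X\subseteq\{0,1\}^d$ with $\log|\mathcal X|\le H$ that has the following property. For every algorithm, even one that knows $\mu$, some instance with $\theta^*\ge0$, optimum $\mu$ and rewards in $\{0,\nu\}$ has*

$$\mathrm{Sh}_t\lesssim\Phi_{2/5}(1+t\mu/\nu).$$

*Proof.* Let $\alpha=\max\{d^{-1/2},\ s/(dH),\ (s/d^2)^{2/5}\}$ and $L=10+\lceil2\log(dt)\rceil$. Lemma 6 supplies an arm set with share at most $8s/d$. It remains to construct one with share $\lesssim\alpha$.

If $H\le C_0L^2$, Lemma 6 already does this. If $\alpha\ge\frac12(C_0L^7)^{-2}$, the claim is trivial. Otherwise set

$$k=\Big\lfloor\min\Big\{\alpha^2d,\frac H{C_0L^2}\Big\}\Big\rfloor,\qquad D=\Big\lfloor\frac{d-1}k\Big\rfloor,\qquad B=\min\Big\{\frac{D^{1/4}}{C_0L^7},\frac H{kC_0L^2}\Big\}.$$

Then $k\ge1$, $D\ge d/(2k)\ge1/(2\alpha^2)$ and $B\ge1$. With $m=\lfloor\sqrt D\rfloor$, we have $1/m\le3\alpha$ and $k^2m^2\ge kd/8$.

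We also have $kB\gtrsim\min\{\alpha^{3/2}d,H\}$. Indeed, if the first term defines $k$, then $kD^{1/4}\ge\alpha^{3/2}d/2$. If the second term does, then $kB\ge k\gtrsim H$. Consequently

$$\varepsilon:=\frac{C_0L^3}m+\frac s{Bk^2m^2}\ \lesssim\ \alpha+\frac s{\alpha^{3/2}d^2}+\frac s{dH}\ \lesssim\ \alpha.$$

We may assume $\varepsilon<1$. Put $p_0=\varepsilon\mu$, $b=(1-\varepsilon)\mu/(km)$ and $\mathcal P=\{p_0+bj:0\le j\le(k-1)m\}$. The choices of $\varepsilon$ and $B$ ensure (3). Take the code from Lemma 8.

An arm consists of a constant coordinate and the indicator vectors of $k$ codewords $x^1,\dots,x^k$, padded with zeros. Thus $\log|\mathcal X|\le kC_0BL^2\le H$. Draw $k$ independent secrets $y^1,\dots,y^k$ from the code, and let rewards be Bernoulli with mean

$$p_0+b\sum_{i=1}^kO(x^i,y^i).$$

This mean is linear in the arm, has nonnegative coefficients, and has maximum $\mu$.

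Conditionally on the other secrets, the algorithm is a learner in the probing game for $y^i$, with the other blocks determining the offset. By Lemma 8, the share averaged over the secrets is at most $\varepsilon+21L/m\lesssim\alpha$. ∎

For the next theorem only, rewards are $\sigma$-sub-Gaussian with nonnegative means, as in [SPC26, SDC26]. For $q>0$, the $(-q)$-mean regret is

$$\mu-\mu\Big(\frac1T\sum_{t\le T}\mathrm{Sh}_t^{-q}\Big)^{-1/q}.$$

**Theorem 3.** *Fix $q>0$. For $d\ge2$ and $T\ge d^{2+q/2}$, there is a finite arm set in $\mathbb R^d$ on which every algorithm has worst-case $(-q)$-mean regret at least*

$$\frac{\sigma\,d^{5/8+q/4}}{C_q\log^{C_q}(dT)\,\sqrt T},$$

*where $C_q$ depends only on $q$.*

*Proof.* Let $L=10+\lceil2\log(dT)\rceil$. If $d<(C_0L^7)^4$, the claim follows from the classical two-armed bound $\Omega(\sigma/\sqrt T)$ on average regret [LS20].

Otherwise put $D=d$, $m=\lfloor\sqrt d\rfloor$, $B=d^{1/4}/(C_0L^7)$ and $\varepsilon=21L/m\le1/2$. Let

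$$t=\lceil(2\varepsilon)^qT\rceil,\qquad\mu=\sigma m\sqrt{2B/t}.$$

Then $d^2\le t\le T$ and $\mu\le\sigma/2$.

The arms are the codewords. Rewards take the values $\pm\sigma$ and have mean $\mu\,O(x,y)/m$. The first $t$ rounds form the probing game with $p_0=1/2$, $\mathcal P=\{1/2\}$ and $b=\mu/(2\sigma m)$, and (3) holds. With the code of Lemma 8, each of the first $t$ shares averages at most $\varepsilon$ over the secret.

By Jensen's inequality, some secret has $\sum_{v\le t}\mathrm{Sh}_v^{-q}\ge t\varepsilon^{-q}\ge2^qT$. Its regret is at least $\mu/2$. Substituting $t\le2(2\varepsilon)^qT$ into the definition of $\mu$ finishes the proof. ∎

## 5 Bundles with Free Disposal

The instances of Theorem 2 can be viewed as bundles of goods in which no part of a bundle can be offered alone. We now show that this restriction is essential.

A *bundle instance* has at most $d$ items and a known downward-closed family $\mathcal F$ of item sets that includes the singletons. A set $S\in\mathcal F$ has mean reward $\theta_0+\sum_{j\in S}\theta_j$. All coefficients are unknown and nonnegative, and rewards are nonnegative and $\nu$-sub-Poisson. Put

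$$\Psi(s)=\min\{1,\ s/d,\ (s/d^2)^{1/3}\}.$$

**Theorem 4.** *For each $\mathcal F$, one algorithm achieves $\mathrm{Sh}_t\gtrsim\Psi(1+t\mu/\nu)$ for all $t$ on all bundle instances with $\mu\le\nu$. Conversely, for all $d$, $t$ and $\mu\le\nu/2$, there is a family $\mathcal F$ on which no algorithm guarantees more than $17\,\Psi(1+t\mu/\nu)$.*

*Proof.* For the converse, use Lemma 6. It gives the bound $8s/d$. If $\varepsilon=(s/d^2)^{1/3}<1$, then taking $m=\lceil\varepsilon d\rceil$ gives the bound $9\varepsilon+8s/(\varepsilon^2d^2)=17\varepsilon$.

For the algorithm, we use the schedule of LinShare with a new list of procedures. The list includes a uniformly random singleton, which has value at least $1/d$ and also serves as the first incumbent.

Let $\varepsilon$ be the largest power of two below $\Psi(s)/(C\ell)$. We may assume $\varepsilon\ge1/d$, so that $n\mu\ge s/2\ge1$. We may also assume $\theta_0<\mu/2$, since otherwise every arm has $u\ge1/2$.

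Put $g=4(1+\log d)$. Sort the items of an optimal set by value and compare with the harmonic series. This gives a power of two $m\le d$ and a set $S^*\in\mathcal F$ of $m$ items, each worth at least $\mu/(mg)$. Let $\kappa$ be the power of two in $(\mu/(4mg),\mu/(2mg)]$. There are only $O(\ell^3)$ possible triples $(\varepsilon,m,\kappa)$, and the list includes the procedures below for all of them.

Greedily extract disjoint *blocks* from $\mathcal F$, each of size $\lceil m/2\rceil$, for as long as possible. There are $M\le2d/m$ blocks. By downward closure, they cover at least half of $S^*$. Let $\pi$ be uniform on the blocks, and call a block *rich* if $u>\varepsilon$.

*Case 1: $m\ge\varepsilon d$.* A sample from $\pi$ has value at least $1/(2gM)\gtrsim\varepsilon$.

*Case 2: the rich blocks contain at least $m/4$ items of $S^*$.* A block with $i$ such items has $u^2\ge i/(mg)^2$. Hence $\mathbb E_\pi[u^2\mathbf 1\{u>\varepsilon\}]\ge1/(8dg^2)$. By Lemma 3, $\mathrm{Scan}(\pi)$ has value $\gtrsim\varepsilon$.

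*Case 3: neither holds.* The blocks that are not rich contain at least $m/4$ items of $S^*$, which implies $\varepsilon mg\ge1$. Choose $\lceil\varepsilon M\rceil\le3\varepsilon d/m$ blocks uniformly without replacement. For each chosen block, pull the whole block $w$ times and pull $w$ independent uniformly random subsets of it. Since $s\ge C^3\varepsilon^3d^2\ell^3$ and $m<\varepsilon d$, the budget allows

$$w\mu\ge C'\varepsilon m^2g^2\ell\ge C'\ell/\varepsilon,$$

where $C'$ is as large as we wish.

Suppose that a rich block is chosen with probability at least $1/2$. Then, by (1), returning the empirically best whole block has value at least $\varepsilon/8$.

Otherwise, condition on the event that no rich block is chosen. Each remaining block is then chosen with probability at least $\varepsilon$. So the chosen blocks contain at least $\varepsilon m/4$ items of $S^*$ in expectation.

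For an item $j$ of a chosen block, let $\xi_j=\pm1$ record whether $j$ is in the random subset. The variable $2\xi_jr$ has mean $\theta_j$ and second moment at most $8\varepsilon\mu$. Medians of $\Theta(\log(2d))$ batch averages therefore estimate all these $\theta_j$ to within $\mu/(8mg)$, with probability at least $1/2$.

Accept the items whose estimate is at least $\kappa$. When the estimates are accurate, all tested items of $S^*$ are accepted, and each accepted item is worth at least $\mu/(8mg)$. Return a member of $\mathcal F$ with the most accepted items. It has at least as many as $S^*$ does, so this procedure has value $\gtrsim\varepsilon$. ∎

## 6 Conclusion and Future Work

The $1/d$ share provided by the John ellipsoid can be raised to $1/\sqrt d$ as quickly as if the arms were independent. Beyond that point, progress depends on the arm set. It continues at a cube-root rate for bundles with free disposal, and it stops for a polynomially long period on sparse random codes.

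For arm sets larger than $\exp(d^{1/4})$, the gap between the exponents $2/5$ and $1/2$ remains open, and with it the exact end of the plateau. We also do not know whether Theorem 3 is tight for any $q\in(3/2,5/2)$.

## A Proof of Lemma 5

Let $\Theta=\{\theta:\langle x,\theta\rangle\ge0\text{ for all }x\in\mathcal X\}$. Volumes and integrals are taken in the linear span of this cone. On the convex hull of $\mathcal X$, define

$$F(z)=\int_\Theta e^{-\langle z,\theta\rangle}\,d\theta.$$

By Fatou's lemma, $F$ is lower semicontinuous. It is finite at the mean of $\lambda$, because that vector is strictly positive on $\Theta\setminus\{0\}$. Let $z$ be a minimizer, and let $\pi_0$ be a distribution on $\mathcal X$ with mean $z$.

Since $F(z)<\infty$, the set $P=\{\theta\in\Theta:\langle z,\theta\rangle\le1\}$ is a convex body. Let $\theta_0$ be its centroid. On $\Theta$ we have

$$e^{-\langle z,\theta\rangle}=\int_0^\infty\mathbf 1\{\theta\in aP\}e^{-a}\,da.$$

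Hence $\int_\Theta\theta e^{-\langle z,\theta\rangle}d\theta$ is a positive multiple of $\theta_0$. First-order optimality of $z$ now gives $\langle x,\theta_0\rangle\le\langle z,\theta_0\rangle\le1$ for every arm $x$.

Let $Q=P\cap(\theta_0-\Gamma(P-\theta_0))$. Each $\theta\in Q$ has the form $(1+\Gamma)\theta_0-\Gamma\theta'$ with $\theta'\in P$. Thus $0\le\langle x,\theta\rangle\le1+\Gamma$ for all arms $x$.

Build $\mathcal N_\varepsilon$ greedily. While there is a $\theta_i\in P$ with optimum $1/\varepsilon$ for which every arm chosen so far has mean below $1/(2\varepsilon)$, add an optimal arm $x_i$ of $\theta_i$.

Put $\gamma=2\varepsilon(1+\Gamma)\le1/2$. The sets $\gamma\theta_i+(1-\gamma)Q$ lie in $P$. They are pairwise disjoint: for $i<j$, the functional $\langle x_i,\cdot\rangle$ is at least $\gamma/\varepsilon$ on the $i$-th set and less than $\gamma/(2\varepsilon)+1+\Gamma=\gamma/\varepsilon$ on the $j$-th. By Lemma 2, the construction stops after at most $2(1-\gamma)^{-d}\le2e^{2\gamma d}$ steps. This gives the size bound.

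Finally, if $\mathbb E_{\pi_0}[u]\le\varepsilon$, then $\theta^*/(\varepsilon\mu)$ belongs to $P$ and has optimum $1/\varepsilon$. Since the construction has stopped, some arm of $\mathcal N_\varepsilon$ has $u\ge1/2$. ∎
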